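# Restricted isometry bounds for compressive hard thresholding pursuit, with a sharp constant for β ≥ 12s

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive Hard Thresholding Pursuit (CHTP) seeks an $s$-sparse signal by fitting the data on $\beta\ge s$ selected indices, pruning to $s$ indices and fitting again. Geng, Zhou, Sun and Tang proved its stable linear convergence when the restricted isometry constant $\delta_{2s+\beta}$ is below $0.4715\ldots$. We raise this bound to $0.5411\ldots$ for all $\beta\ge s$, to $3/5$ for $\beta\ge2s$, to $2/3$ for $\beta\ge4s$, and to an explicit number $\delta_*=0.7683\ldots$ for $\beta\ge12s$. The last constant is optimal among constants independent of $s$: under any larger bound, CHTP started at zero can stall at a wrong vector once $s$ and $\beta-s$ are large. We also show that a constant valid for all $s$ and $\beta$ must be smaller than $0.582$.

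**Keywords:** compressive sensing; compressive hard thresholding pursuit; restricted isometry property; sharp threshold; convergence analysis

**Mathematics Subject Classification:** 90C26, 65F10, 15A29, 94A12.

## 1. Introduction

Let $A\in\mathbb R^{m\times N}$ be a measurement matrix and $y\in\mathbb R^m$ a vector of observations. Reconstructing a signal with at most $s$ nonzero entries leads to the model

$$\min\Big\{\tfrac12\|y-Ax\|_2^2:\ \|x\|_0\le s\Big\}.\tag{1.1}$$

Guarantees for algorithms addressing (1.1) are usually expressed through the restricted isometry constants $\delta_t$ of $A$ [1]. For example, Hard Thresholding Pursuit (HTP) succeeds if $\delta_{3s}<1/\sqrt3$ [2], and subspace pursuit if $\delta_{3s}<0.4858$ [3]. Iterative hard thresholding and CoSaMP succeed if $\delta_{3s}<(\sqrt5-1)/2$ and $\delta_{4s}<0.5102$, respectively [4]. For $\ell_1$-minimization, the sharp condition at order $ts$ with $t\ge4/3$ is $\delta_{ts}<\sqrt{(t-1)/t}$ [5].

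Geng, Zhou, Sun and Tang [6] introduced CHTP, a variant of HTP that selects $\beta\ge s$ indices in each iteration. Their main result [6, Theorem 3.1] gives stable linear convergence under

$$\delta_{2s+\beta}<\Big(\sqrt{4+\sqrt5}+2\Big)^{-1/2}=0.4715\ldots.\tag{1.2}$$

We know of no better bound for $\beta>s$. The constant in (1.2) does not grow with $\beta$, so it does not show what is gained by selecting more indices.

We determine the largest gain possible. Put

$$\Psi(\xi):=(1+\xi)\Big(\frac1\xi+2\xi+2\sqrt{1+\xi^2}\Big),\qquad \kappa_*:=\min_{\xi>0}\Psi(\xi),\qquad \delta_*:=\frac{\kappa_*-1}{\kappa_*+1}.$$

Theorem 3.1 replaces the constant in (1.2) by the following ones, at the same order $2s+\beta$.

| Range | $\beta\ge s$ | $\beta\ge2s$ | $\beta\ge4s$ | $\beta\ge12s$ |
|---|---|---|---|---|
| Bound | $\sqrt{1-1/\sqrt2}=0.5411\ldots$ | $3/5$ | $2/3$ | $\delta_*=0.7683\ldots$ |

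By Theorem 4.1, no fixed ratio $\beta/s>1$ admits a constant larger than $\delta_*$ for all $s$. By Theorem 4.2, the first entry cannot be raised to $0.582$.

The last three bounds come from a potential that subtracts the energy of the $\beta-s$ largest gradient entries from the squared residual. Jain, Tewari and Dhillon [7] and Jain, Tewari and Kar [8] analyzed two-stage methods through the objective itself. Our way of combining quadratic inequalities with multipliers is borrowed from the analysis of first-order methods [9]. The first bound refines the arguments of [2, 3, 6] by keeping track of cardinalities, in the spirit of Shen and Li [10]. Our counterexamples use rank-one perturbations of the identity, as do those for other estimators in [5, 11].

Throughout, $\|\cdot\|$ is the Euclidean norm and $\overline J$ is the complement of an index set $J$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. The set $\mathcal L_t(x)$ consists of $t$ indices at which $|x_i|$ is largest, with ties broken arbitrarily, and $\mathcal H_t(x):=x_{\mathcal L_t(x)}$.

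Section 2 recalls the algorithm, Section 3 proves convergence, and Section 4 gives the counterexamples.

## 2. Compressive Hard Thresholding Pursuit

**Algorithm: CHTP [6].** The data are $A$, $y$ and integers $1\le s\le\beta\le N$.

S1. Choose an $s$-sparse vector $x^0$.

S2. For $n=0,1,\ldots$, compute

$$\begin{aligned}
U^{n+1}&:=\mathcal L_\beta\big(x^n+A^T(y-Ax^n)\big),\\
u^{n+1}&:=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq U^{n+1}\},\\
T^{n+1}&:=\mathcal L_s(u^{n+1}),\\
x^{n+1}&:=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq T^{n+1}\}.
\end{aligned}$$

As in the analysis of [6], $T^{n+1}$ is chosen inside $U^{n+1}$. This is automatic unless $u^{n+1}$ has fewer than $s$ nonzero entries. The choice $\beta=s$ gives HTP.

## 3. Convergence analysis

**Definition 3.1.** [1] *The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for every $t$-sparse $z$.*

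In this section $y=Ax+e$, where $x$ and $e$ are arbitrary. We assume $\delta:=\delta_{2s+\beta}<1$ and write

$$S:=\mathcal L_s(x),\qquad e':=Ax_{\overline S}+e,\qquad \gamma:=\sqrt{1-\delta^2},\qquad \varepsilon:=\sqrt{1+\delta}\,\|e'\|.$$

**Lemma 3.1.** [12] *Let $|J|\le2s+\beta$. Then $\|((I-A^TA)w)_J\|\le\delta\|w\|$ for all $w$ supported in $J$, and $\|(A^Tz)_J\|\le\sqrt{1+\delta}\,\|z\|$ for all $z\in\mathbb R^m$.*

Since $y=Ax_S+e'$, it follows that

$$\big\|\big(x_S-z-A^T(y-Az)\big)_J\big\|\le\delta\|x_S-z\|+\varepsilon\tag{3.1}$$

whenever $S\cup\operatorname{supp}(z)\subseteq J$ and $|J|\le2s+\beta$. Also, solving a quadratic inequality shows that, for $a,M\ge0$,

$$a^2\le M^2+(\delta a+\varepsilon)^2\quad\Longrightarrow\quad a\le\frac M\gamma+\frac{\varepsilon}{1-\delta}.\tag{3.2}$$

For a fixed $n$, abbreviate $U:=U^{n+1}$ and $u:=u^{n+1}$, and set

$$h:=x_S-x^n,\qquad k:=x_S-u,\qquad W:=U\setminus T^{n+1},\qquad R:=S\setminus U,\qquad r:=|R|.$$

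Thus $|W|=\beta-s$ and $|U\setminus S|=\beta-s+r$. We first measure the cost of pruning.

**Lemma 3.2.** *Let $z:=A^T(y-Ax^{n+1})$. Then*

$$\|y-Ax^{n+1}\|^2-\|y-Au\|^2=\langle u_W,z_W\rangle,\qquad \|z_W\|\le(1+\delta)\|u_W\|.$$

*Moreover, $\|u_W\|\le\|k_J\|$ for every $J\subseteq U\setminus S$ with $|J|\ge\beta-s$.*

*Proof.* The vector $w:=u-x^{n+1}$ is supported in $U$, and $y-Au$ is orthogonal to the columns indexed by $U$. Hence $z_U=(A^TAw)_U$, and the difference of squared residuals is $\|Aw\|^2=\langle w,z\rangle$. This equals $\langle u_W,z_W\rangle$ because $z$ vanishes on $T^{n+1}$. Lemma 3.1 now gives

$$\|z_W\|^2\le(1+\delta)\|Aw\|^2\le(1+\delta)\|u_W\|\|z_W\|.$$

Finally, $W$ carries the $\beta-s$ smallest magnitudes of $u$ on $U$, and $u=-k$ on $U\setminus S$. □

Let $\ell:=(\beta-s)/(\beta-s+r)$, with $\ell:=0$ if $\beta=s$. The next estimate uses the fact that selection loses most when $\ell$ is small, whereas pruning loses most when $\ell$ is large.

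**Lemma 3.3.** *If $X>0$ and $X(X-\ell)\ge(1+\delta)^2\ell$, then*

$$\|x_S-x^{n+1}\|\le\frac{\sqrt{(2-\ell)(1+X\delta^2/\gamma^2)}}{\gamma}\,(\delta\|h\|+\varepsilon)+\Big(1+\frac{\sqrt X}{\gamma}\Big)\frac{\varepsilon}{1-\delta}.$$

*Proof.* Put $v:=x^n+A^T(y-Ax^n)$. The choice of $U$ gives $\|v_R\|^2\le(1-\ell)\|v_{U\setminus S}\|^2$. By the Cauchy–Schwarz inequality and (3.1),

$$\|x_R\|\le\|(x_S-v)_R\|+\sqrt{1-\ell}\,\|(x_S-v)_{U\setminus S}\|\le\sqrt{2-\ell}\,(\delta\|h\|+\varepsilon).\tag{3.3}$$

Applied to $u$, (3.1) gives $\|k_U\|\le\delta\|k\|+\varepsilon$. As $\|k\|^2=\|x_R\|^2+\|k_U\|^2$, we obtain from (3.2)

$$\|k_U\|\le\frac\delta\gamma\|x_R\|+\frac\varepsilon{1-\delta}.\tag{3.4}$$

Let $h^+:=x_S-x^{n+1}$ and $D:=S\cap W$, and take $z$ from Lemma 3.2. Averaging the squared last inequality of that lemma over all $J$ of size $\beta-s$ yields $\|u_W\|^2\le\ell\|k_{U\setminus S}\|^2$. Since $z=0$ on $T^{n+1}$ and $x=k+u$ on $D$,

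$$\begin{aligned}
\|h^+\|^2-\|(h^+-z)_{S\cup T^{n+1}}\|^2&=\sum_{i\in R\cup D}(2x_iz_i-z_i^2)\\
&\le\|x_R\|^2+2\|k_D\|\|z_W\|+\|u_W\|^2\\
&\le\|x_R\|^2+2(1+\delta)\sqrt\ell\,\|k_D\|\|k_{U\setminus S}\|+\ell\|k_{U\setminus S}\|^2\\
&\le\|x_R\|^2+X\|k_U\|^2=:M^2.
\end{aligned}$$

Thus $\|h^+\|\le M/\gamma+\varepsilon/(1-\delta)$ by (3.1) and (3.2). By (3.4),

$$M\le\sqrt{1+X\delta^2/\gamma^2}\,\|x_R\|+\sqrt X\,\varepsilon/(1-\delta).$$

Inserting (3.3) proves the claim. □

For $\beta\ge2s$ we use a potential. Fix $\bar\delta\in[0.6,0.77]$ with $\Delta:=\bar\delta-\delta>0$, fix $\theta\in[1,3/2]$, and put

$$L:=1+\bar\delta,\qquad\kappa:=\frac{1+\bar\delta}{1-\bar\delta},\qquad f_n:=\frac{\|y-Ax^n\|^2}{L},\qquad g^n:=\frac{A^T(y-Ax^n)}{L},$$

$$V_n:=2\theta f_n-\theta^2\|\mathcal H_{\beta-s}(g^n)\|^2.$$

Lemma 3.1 implies

$$\theta(2-\theta)f_n\le V_n\le2\theta f_n.\tag{3.5}$$

Let $n\ge1$ and $T:=T^n$. The set $\Omega:=S\cup T\cup U$ has at most $2s+\beta$ elements. It is the disjoint union of $S\cap U$ and

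$$F:=(U\cap T)\setminus S,\quad G:=U\setminus(S\cup T),\quad R_1:=R\setminus T,\quad R_2:=R\cap T,\quad R_3:=T\setminus(S\cup U).$$

Write $r_i:=|R_i|$ and $\lambda:=r/\max\{r,|F|\}$, with $\lambda:=0$ if $r=0$.

Let $q(a,b):=(a-b)(a-\kappa b)$. Given parameters $\omega,\sigma\in[0.4,3]$ and $\alpha,\mu\in[0,3]$, define a quadratic form in four scalar variables:

$$\Phi(h,k,g,p):=\omega\,q(h-\alpha k,\,g-\alpha p)+\sigma^2q(k,p)+2\mu(hp-kg)+2\theta(hg-kp).$$

We call iteration $n$ *certified* if these parameters and numbers $\nu,c_1,c_2,c_3\ge0$ can be chosen so that, for all real values of the variables,

$$\begin{aligned}
&\text{(C1)}&&\Phi(h,k,g,0)\ge\theta^2g^2,\\
&\text{(C2)}&&\Phi(0,k,g,0)\ge k^2+(\theta^2+\nu)g^2,\\
&\text{(C3)}&&\Phi(k,k,g,p)\ge-(\nu+c_1)g^2,\\
&\text{(C4)}&&\Phi(k+w,k,0,p)\ge-(2\nu+\theta^2+c_2)w^2/L^2,\\
&\text{(C5)}&&\Phi(h,0,0,p)\ge-(\nu+\theta^2+c_3)h^2/L^2,\\
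&\text{(C6)}&&\sigma^2\ge1-\lambda\quad\text{and}\quad c_1r_1+c_2r_2+c_3r_3\le\nu(\beta-2s).
\end{aligned}$$

Conditions (C3) and (C4) are waived if $r=0$. The parameters may depend on $n$, but $\theta$ and $\bar\delta$ may not.

**Lemma 3.4.** *There are absolute constants $c,C>0$ such that every certified iteration $n\ge1$ satisfies*

$$V_{n+1}\le V_n-c\Delta\|x_S-x^n\|^2+C\|e'\|^2/\Delta.$$

*Proof.* Put $g:=g^n$, $p:=L^{-1}A^T(y-Au)$ and $f_u:=L^{-1}\|y-Au\|^2$. Then $g_T=0$ and $p_U=0$.

*Pruning.* By Lemma 3.2 and $|W|=\beta-s$,

$$V_{n+1}\le2\theta f_u+2\theta\langle u_W,g^{n+1}_W\rangle-\theta^2\|g^{n+1}_W\|^2\le2\theta f_u+\|u_W\|^2.$$

Remove from $U\setminus S$ the $\min\{r,|F|\}$ indices of $F$ at which $|k_i|$ is largest. Using the remaining set as $J$ in Lemma 3.2, and then (C6), we get

$$V_{n+1}\le2\theta f_u+\|k_G\|^2+(1-\lambda)\|k_F\|^2\le2\theta f_u+\|k_G\|^2+\sigma^2\|k_F\|^2.\tag{3.6}$$

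*Selection.* The vector $v=x^n+Lg$ equals $x^n$ on $T$ and $Lg$ off $T$. Set $t:=L^{-1}\min_{i\in U}|v_i|$ and $j:=|T\setminus U|=r_2+r_3$. The set $U\setminus T$ carries the $\beta-s+j$ largest magnitudes of $g$, each at least $t$. Hence

$$V_n\ge2\theta f_n-\theta^2\|g_U\|^2+\theta^2jt^2.\tag{3.7}$$

*Summation.* Let $\Sigma:=\sum_{i\in\Omega}\Phi(h_i,k_i,g_i,p_i)$. We bound each term as follows.

- On $S\cap U$ we have $p_i=0$, and (C1) applies.
- On $F$ we have $g_i=p_i=0$, so $\Phi\ge\sigma^2k_i^2$.
- On $G$ we have $h_i=p_i=0$ and $|g_i|\ge t$, and (C2) applies.
- On $R_1$ we have $h_i=k_i$ and $|g_i|\le t$, and (C3) applies.
- On $R_2$ we have $g_i=0$ and $|h_i-k_i|=|x_i^n|\le Lt$, and (C4) applies.
- On $R_3$ we have $k_i=g_i=0$ and $|h_i|\le Lt$, and (C5) applies.

Since $|F|\le s-j$, we have $|G|\ge\beta-2s+r+j$. By (C6), the terms on $R_1\cup R_2\cup R_3$ therefore add up to at least $-(\nu|G|+\theta^2j)t^2$. Consequently,

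$$\Sigma\ge\theta^2\|g_U\|^2+\|k_G\|^2+\sigma^2\|k_F\|^2-\theta^2jt^2.$$

Together with (3.6) and (3.7), this gives

$$V_{n+1}-V_n\le\Sigma-2\theta(f_n-f_u).\tag{3.8}$$

*Restricted isometry.* For $w$ supported in $\Omega$, let $\hat w:=L^{-1}(A^TAw)_\Omega$, so that $\|\hat w\|\le\|w\|$. The identity $(1-\bar\delta^2)q(a,b)=(a-Lb)^2-\bar\delta^2a^2$ and Lemma 3.1 give

$$\sum_{i\in\Omega}q(w_i,\hat w_i)\le-0.6\,\Delta\|w\|^2.$$

Apply this to $h-\alpha k$ and to $k$, and use $\langle h,\hat k\rangle=\langle k,\hat h\rangle$. In view of the parameter ranges, there is an absolute $c_0>0$ with

$$\sum_{i\in\Omega}\Phi(h_i,k_i,\hat h_i,\hat k_i)\le2\theta\big(\langle h,\hat h\rangle-\langle k,\hat k\rangle\big)-c_0\Delta(\|h\|^2+\|k\|^2).$$

Now $g_\Omega=\hat h+\tilde e$ and $p_\Omega=\hat k+\tilde e$, where $\tilde e:=L^{-1}(A^Te')_\Omega$ has norm at most $\|e'\|$. Also,

$$f_n-f_u=\langle h,\hat h\rangle-\langle k,\hat k\rangle+2\langle h-k,\tilde e\rangle.$$

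The coefficients of $\Phi$ are bounded. Hence, for an absolute $C_0$, the right side of (3.8) is at most

$$-c_0\Delta(\|h\|^2+\|k\|^2)+C_0\|e'\|(\|h\|+\|k\|+\|e'\|).$$

Young's inequality finishes the proof. □

It remains to find the parameters. The function $\Psi$ is strictly convex. From now on, $\xi$ denotes its minimizer and $\eta:=(1+\xi^2)^{-1/2}$.

**Lemma 3.5.** *If $\beta\ge12s$, $\bar\delta=\delta_*$ and $\theta=1+\xi\eta$, then every iteration $n\ge1$ is certified.*

*Proof.* Here $\kappa=\kappa_*$, and

$$\eta^2=\theta(2-\theta),\qquad \xi^{-2}=2\eta+2\theta(1+2\xi),\qquad \kappa-1=2/\xi+2\eta-2\theta\xi^2.\tag{3.9}$$

The first identity is immediate, and the second is $\Psi'(\xi)=0$. The third follows from the second and $\kappa-1=1/\xi+2(1+\xi)(\theta\xi+\eta)$. Choose

$$d:=0.48\lambda,\quad\sigma:=1-d,\quad\alpha:=1+\xi,\quad\omega:=\frac{2\theta}{\kappa-1},\quad\mu:=\theta\alpha+\eta\sigma,$$

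$$\nu:=1.1,\qquad c_2:=11/\lambda=5.28/d,\qquad c_1:=c_2-5,\qquad c_3:=5,$$

with $c_1=c_2=0$ if $r=0$. From $\Psi'(0.3866)<0<\Psi'(0.3867)$, $\Psi(0.3866)<7.632$ and (3.9), we get

$$\begin{gathered}
0.3866<\xi<0.3867,\qquad0.93269<\eta<0.93273,\qquad1.36059<\theta<1.36068,\\
7.63<\kappa<7.632,\qquad0.4103<\omega<0.4105,\qquad L<1.7684.
\end{gathered}$$

All numerical estimates below follow from these and from $0.52\le\sigma\le1$.

With $\bar h:=h-g$ and $\bar k:=k-p$, expansion gives

$$\begin{aligned}
\Phi={}&\omega(\bar h-\alpha\bar k)^2+2\theta(g^2-p^2)+\sigma^2\bar k^2-2\eta\sigma g\bar k\\
&+2(2\theta\alpha+\eta\sigma)p\bar h-\big[2\theta(1+\alpha^2)+\sigma^2(\kappa-1)\big]p\bar k.
\end{aligned}\tag{3.10}$$

*Conditions (C1) and (C2).* At $p=0$, (3.10) becomes

$$\Phi=\omega(h-g-\alpha k)^2+(\eta g-\sigma k)^2+\theta^2g^2,$$

which proves (C1). Since $\omega+\eta^2-\nu>0.18$ and $\omega\alpha^2>0.788$, (C2) follows from

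$$0.18(\sigma^2-0.212)-(\omega\alpha-\eta\sigma)^2\ge0.$$

The left side is concave in $\sigma$. It exceeds $0.0105-0.085^2>0$ at $\sigma=0.52$ and $0.141-0.365^2>0$ at $\sigma=1$.

*Conditions (C3) and (C4).* Let $r>0$, so that $0<d\le0.48$. Substitute $h=k+w$, $p=\xi P$ and $\sigma\bar k=Z$ in (3.10), and drop the first square. By (3.9),

$$\Phi\ge Z^2-2Z(\eta g+\psi P)+2\theta g^2+2bP(w-g)+(1-2\eta\xi^2d)P^2,$$

where

$$b:=\xi(2\theta\alpha+\eta\sigma),\qquad\psi:=1-d\theta\big[1-\xi^3(1+1/\sigma)\big].$$

Minimizing over $Z$ yields

$$\Phi\ge\Gamma P^2+\theta^2g^2+2bPw-2(b+\eta\psi)Pg,\qquad\Gamma:=1-\psi^2-2\eta\xi^2d.$$

We have $0<\psi\le1-1.13d$, $0<b\le1.82-0.36d$ and $2\eta\xi^2<0.279$. Thus

$$\Gamma\ge d(1.98-1.28d),\qquad b+\eta\psi\le2.76-1.4d,\qquad Lb\le3.22-0.63d.$$

As $\theta^2>1.85$, conditions (C3) (where $w=0$) and (C4) (where $g=0$) follow respectively from

$$(1.98-1.28d)(5.28-2.05d)\ge(2.76-1.4d)^2,$$

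$$(1.98-1.28d)(5.28+4.05d)\ge(3.22-0.63d)^2.$$

The differences of the two sides are $2.8368-3.0894d+0.664d^2$ and $0.086+5.3178d-5.5809d^2$. Both are positive on $[0,0.48]$.

*Condition (C5).* We have

$$\Phi(h,0,0,p)=\omega h^2+2(\omega\alpha+2\theta\alpha+\eta\sigma)hp+\kappa(\omega\alpha^2+\sigma^2)p^2$$

and $\omega+(\nu+\theta^2+5)/L^2>2.95$. It therefore suffices that

$$22.5(0.788+\sigma^2)-(4.35+0.94\sigma)^2\ge0.$$

The left side is increasing on $[0.52,1]$ and exceeds $0.39$ at $0.52$.

*Condition (C6).* First, $\sigma^2\ge1-2d\ge1-\lambda$. Next, $\nu(\beta-2s)\ge11s$, which settles the case $r=0$. If $r>0$, then

$$c_1r_1+c_2r_2+c_3r_3=11\max\{r,|F|\}+5(r_3-r_1).$$

For $|F|\ge r$ this is at most $11(|F|+r_3)\le11s$. Otherwise it equals $6r+5(r_2+r_3)\le11s$. □

**Lemma 3.6.** *Let $\theta=1$. Every iteration $n\ge1$ is certified in each of the following cases: (a) $\beta\ge2s$ and $\bar\delta=3/5$; (b) $\beta\ge4s$ and $\bar\delta=2/3$.*

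*Proof.* Take $\sigma=1$ and $c_3=0$. In case (a), $\kappa=4$, and we choose $(\omega,\alpha,\mu,\nu)=(6/5,\,2/3,\,4/3,\,2.9)$ and $c_1=c_2=0$. Then

$$15\Phi=18h^2-24hk+23k^2+72g^2-96gp+92p^2-60hg+100hp+20kg-145kp.$$

In case (b), $\kappa=5$, and we choose $(\omega,\alpha,\mu,\nu)=(3/4,\,1,\,9/5,\,2.4)$ and $c_1=c_2=2\nu$. Then

$$20\Phi=15h^2-30hk+35k^2+75g^2-150gp+175p^2-50hg+162hp+18kg-250kp.$$

Condition (C6) holds because $r\le s$. In (C1)–(C5), move all terms to the left and multiply by $15$ or $20$, respectively. Minimize over $h$ in (C1) and over $k$ in (C3) and (C4). Each condition then concerns a binary form $a_1Y^2+2a_2YZ+a_3Z^2$. The table lists $(a_1,|a_2|,a_3)$, with $a_1,a_3$ rounded down and $|a_2|$ rounded up.

| Condition | Variables | Case (a) | Case (b) |
|---|---|---|---|
| (C1) | $k,g$ | $(15,\ 10,\ 7)$ | $(20,\ 16,\ 13.3)$ |
| (C2) | $k,g$ | $(8,\ 10,\ 13.5)$ | $(15,\ 9,\ 7)$ |
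| (C3) | $g,p$ | $(91.9,\ 74.5,\ 62.2)$ | $(206.2,\ 110.2,\ 78.2)$ |
| (C4) | $w,p$ | $(55.7,\ 58,\ 62.2)$ | $(91.3,\ 81,\ 78.2)$ |
| (C5) | $h,p$ | $(40.8,\ 50,\ 92)$ | $(39.4,\ 81,\ 175)$ |

Every entry satisfies $a_1a_3>a_2^2$, so all the forms are nonnegative. □

We can now prove the main result.

**Theorem 3.1.** *Let $y=Ax+e$, $S=\mathcal L_s(x)$ and $\delta=\delta_{2s+\beta}$. Let $\{x^n\}$ be generated by CHTP from any $s$-sparse $x^0$.*

*(i) If $\beta\ge s$ and $\delta<\sqrt{1-1/\sqrt2}$, then*

$$\|x^n-x_S\|\le\rho^n\|x^0-x_S\|+11\,\frac{1-\rho^n}{1-\rho}\,\|Ax_{\overline S}+e\|,\qquad\rho:=\frac{\delta\sqrt{2-\delta^2}}{1-\delta^2}<1.$$

*(ii) Suppose that $\beta\ge2s$ and $\delta<\bar\delta$, where*

$$\bar\delta:=\begin{cases}3/5,&2s\le\beta<4s,\\ 2/3,&4s\le\beta<12s,\\ \delta_*,&\beta\ge12s.\end{cases}$$

*Then, with absolute constants $c\in(0,1)$ and $C>0$,*

$$\|x^n-x_S\|\le C\big(1-c(\bar\delta-\delta)\big)^n\|x^0-x_S\|+\frac{C}{\bar\delta-\delta}\,\|Ax_{\overline S}+e\|.$$

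*Proof.* (i) We have $(1+\delta)^2<2.38$ and $\delta^2/\gamma^2<\sqrt2-1<5/12$. The number $X:=(1+2.4\ell)/(2-\ell)\le3.4$ is admissible in Lemma 3.3, because

$$(2-\ell)^2\big[X(X-\ell)-2.38\ell\big]=1-6.72\ell+11.48\ell^2+0.02\ell^3$$

and $6.72^2<4\cdot11.48$. Moreover, $(2-\ell)(1+X\delta^2/\gamma^2)\le2+\delta^2/\gamma^2$. In Lemma 3.3, the coefficient of $\|h\|$ is therefore at most $\rho$, and that of $\|e'\|$ is at most

$$\sqrt{1+\delta}\left(\frac{\sqrt{2-\delta^2}}{\gamma^2}+\frac{1+\sqrt{3.4}/\gamma}{1-\delta}\right)<11.$$

Since $\rho^2=\gamma^{-4}-1<1$, induction proves (i).

(ii) Below, $c$ and $C$ denote absolute constants that may change from line to line. By Lemmas 3.5 and 3.6, Lemma 3.4 applies for every $n\ge1$. From (3.5), $V_n\le8(\|x_S-x^n\|^2+\|e'\|^2)$. Hence $V_{n+1}\le(1-c\Delta)V_n+C\|e'\|^2/\Delta$ with $c\in(0,1)$, and so

$$V_n\le(1-c\Delta)^{n-1}V_1+C\|e'\|^2/\Delta^2.$$

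Lemma 3.3 with $X=3$ gives $V_1\le C(\|x_S-x^0\|^2+\|e'\|^2)$. Finally, (3.5) yields

$$\sqrt{1-\delta}\,\|x_S-x^n\|\le\sqrt{Lf_n}+\|e'\|\le C\sqrt{V_n}+\|e'\|.$$

These three estimates prove (ii). □

**Corollary 3.1.** *Let $x$ be $s$-sparse and $y=Ax$. Under either hypothesis of Theorem 3.1, $x^n=x$ for all sufficiently large $n$.*

*Proof.* Since $x^n\to x$, eventually $\operatorname{supp}(x)\subseteq T^n$. The least-squares solution on such a set is $x$. □

For $\beta=s$ we have $\ell=0$. Letting $X\to0$ in Lemma 3.3 then returns Foucart's condition $\delta_{3s}<1/\sqrt3$ [2], so the new content of Theorem 3.1 concerns $\beta>s$.

## 4. Counterexamples

Both examples come from one family. For a vector $\zeta$ and a number $M>0$, let $A$ be a square matrix with

$$A^TA=(1+\delta_A)\Big(I-\frac{\zeta\zeta^T}{M+\|\zeta\|^2}\Big),\qquad\delta_A:=\frac{\|\zeta\|^2}{\|\zeta\|^2+2M}.\tag{4.1}$$

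The eigenvalues of $A^TA$ are $1\pm\delta_A$, so every restricted isometry constant of $A$ is at most $\delta_A$. For $y=Ax$ and an index set $J$, put

$$\phi_J:=\frac{\sum_{i\notin J}\zeta_ix_i}{M+\sum_{i\notin J}\zeta_i^2},\qquad z^J:=(x-\phi_J\zeta)_J.$$

Then $\langle\zeta,x-z^J\rangle=\phi_J(M+\|\zeta\|^2)$, and hence

$$A^T(y-Az^J)=(1+\delta_A)(x-\phi_J\zeta)_{\overline J}.\tag{4.2}$$

In particular, $z^J$ is the least-squares solution on $J$.

The examples can be made underdetermined. Replace $A$ by $\operatorname{diag}(A,A')$, where $A'$ is a wide matrix with $\delta_{2s+\beta}(A')\le\delta_A$, and extend $x$ by zeros. Suitably sized normalized Gaussian matrices provide such an $A'$ [12]. In both examples, the vector $x^n+A^T(y-Ax^n)$ has at least $\beta$ nonzero entries and vanishes on the new coordinates. The iteration is therefore unchanged.

**Theorem 4.1.** *For every $\delta'>\delta_*$ there is an integer $d$ with the following property. Whenever $s\ge d+2$ and $\beta\ge s+d$, there are a matrix $A$ with $\delta_{2s+\beta}<\delta'$ and an $s$-sparse $x$ such that CHTP, with $y=Ax$ and $x^0=0$, satisfies $x^1=x^2=\cdots\ne x$.*

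*Proof.* Let $a:=\sqrt{1+\xi^2}-\xi$, so that $1-\xi a=(1+a^2)/2$. As $b$ increases to $(1-\xi a)/(1+\xi)$ and $d\to\infty$,

$$Q:=\frac1\xi+\frac{1+a^2+1/d}{ab}\ \longrightarrow\ \frac1\xi+\frac{2(1+\xi)}{a}=\kappa_*-1.$$

Fix $b>0$ and $d$ with $(1+\xi)b+\xi a<1$ and $Q/(Q+2)<\delta'$.

For small $t>0$, put $M:=dab-(\beta-s-d)t^2>0$, and define $\zeta,x\in\mathbb R^{\beta+1}$ by the following table.

| Block | Size | $\zeta_i$ | $x_i$ |
|---|---|---|---|
| $\{i_0\}$ | $1$ | $\sqrt{M/\xi}$ | $\sqrt{M/\xi}$ |
| $D$ | $d$ | $a$ | $a+b$ |
| $K$ | $s-d-1$ | $t$ | $t+\dfrac{d+1}{(s-d-1)t}$ |
| $B$ | $d+1$ | $1$ | $0$ |
| $E$ | $\beta-s-d$ | $t$ | $0$ |

The vector $x$ is $s$-sparse. As $t\to0$ we have $\|\zeta\|^2/M\to Q$, so the matrix (4.1) has $\delta_A<\delta'$ for small $t$.

Let $T:=K\cup B$, a set of size $s$. For both $J=\emptyset$ and $J=T$, we have $\sum_{i\notin J}\zeta_i(x_i-\zeta_i)=M$, that is, $\phi_J=1$. Suppose that $x^n$ equals $z^\emptyset=0$ or $z^T$. By (4.2), the vector $x^n+A^T(y-Ax^n)$ vanishes at $i_0$ and nowhere else. Thus $U:=U^{n+1}$ is the complement of $\{i_0\}$, and $\phi_U=1/(1+\xi)$.

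It follows that $(1+\xi)|u_i^{n+1}|$ equals $1$ on $B$, equals $(1+\xi)b+\xi a<1$ on $D$, and equals $t$ on $E$. On $K$ it tends to infinity as $t\to0$. For small $t$, therefore, $T^{n+1}=T$ and $x^{n+1}=z^T$. This vector differs from $x$ because it vanishes on $D$. □

Theorems 3.1 and 4.1 together show that, for each fixed ratio $\beta/s\ge12$, the largest constant that can replace the one in (1.2) for all $s$ is exactly $\delta_*$.

Our second example has $\beta=1.1s$, the ratio favored by the experiments in [6].

**Theorem 4.2.** *For $s=20$ and $\beta=22$, there are a matrix $A$ with $\delta_{2s+\beta}<0.582$, an $s$-sparse $x$ and an $s$-sparse starting point such that CHTP with $y=Ax$ alternates between two vectors different from $x$.*

*Proof.* Take blocks $S_1,S_2,D,B$ of sizes $9,9,2,11$. On these blocks, let $\zeta$ take the values $0.75,\,0.75,\,0.83,\,1$ and let $x$ take the values $1.75,\,1.75,\,1.64,\,0$. With $M=8.09$, (4.1) gives $\delta_A=22.5028/38.6828\in(0.581,0.582)$.

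Start from $x^0=z^T$, where $T:=S_1\cup B$. Here $\phi_T=14.5349/14.5303\in(1,1.001)$. By (4.2), the entries of $x^0+A^T(y-Ax^0)$ have magnitude below $1$ on $S_1$ and above $1$ elsewhere. Hence $U^1=S_2\cup D\cup B$, and

$$\phi_{U^1}=11.8125/13.1525\in(0.898,0.899).$$

The magnitudes of $u^1$ exceed $1$ on $S_2$, exceed $0.898$ on $B$, and are below $0.895$ on $D$. So $T^1=S_2\cup B$. By symmetry, $T^2=S_1\cup B$, and the cycle repeats. Neither set meets $D$, on which $x$ is nonzero. □

## 5. Conclusions

The restricted isometry condition of [6] can be weakened for every $\beta$, and the admissible constant grows with the number of selected indices. For $\beta\ge12s$, the best constant independent of $s$ is $\delta_*=0.7683\ldots$, and selecting still more indices does not raise it. We have not determined the optimal constants for $s<\beta<12s$, and we do not claim that the ratio $12$ is minimal. The best constant valid for all $s$ and $\beta$ lies between $0.5411$ and $0.582$.
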